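# Confounded Learning with Many States: When an Endless History Is Worth One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayes-rational individuals with hidden tastes decide in sequence whether to adopt a product whose design is one of $S$ possibilities. Each sees all earlier decisions and privately tests one design. We study two classes of horizontally differentiated markets, with diffuse priors and clienteles of comparable size. In both, the chance of confounded learning tends to one as $S$ grows, even with unbounded private signals. The whole infinite history carries a bounded amount of information. The limit belief is asymptotically distributed as the posterior from a single explicit noisy observation.

The results follow from a global stability theorem for belief martingales, whose bounds are uniform in the number of states.

## 1. INTRODUCTION

Imagine an endless queue of individuals, each deciding whether to adopt a new product. Each has some private evidence and sees what everyone before her did. Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992) showed that such a society may herd on the wrong action. Smith and Sørensen (2000, hereafter SS) showed that, with common preferences, unbounded private signals remove this danger. They also found a failure that unbounded signals do not remove. When tastes differ and are hidden, beliefs may converge to a point where individuals still use their signals, but each action is equally likely in every state. They called this *confounded learning*.

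What we know about this outcome is largely local. SS proved that it can attract nearby beliefs with positive chance. Its existence in their two-state model needs sufficiently opposed preferences, and Wang (2021) showed that public payoff shocks generically destroy it. The general theory for many states has since been built on common preferences (Arieli and Mueller-Frank, 2021; Kartik, Lee, Liu, and Rappoport, 2024; Chen, 2026). So two questions remain: (1) How likely is confounded learning when there is much to learn? (2) How much does society know when learning stops?

A variant of the highway example in SS conveys our answers. An unmarked ramp leads to one of $S$ equally likely cities. Each driver wants to take it only if it leads to her own city, and has an unbounded signal on that point. Traffic volumes differ across cities, and are evenly spread over a factor of two. With two cities, the drivers learn the truth almost surely. With any number of cities, one could read the truth off the traffic if the drivers ignored each other. Yet when they watch each other and $S$ is large, the chance that they ever learn the truth is close to zero. *Their entire infinite history carries less than half a bit.*

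We prove this in two classes of markets. In both, there are two actions, and each private signal tests a single state.

- In a *niche market*, each individual values the product in a small fraction of the states, and signals have power tails. Tastes may otherwise overlap in any way.
- In a *mass market*, benefits are independent across states, costs are smoothly distributed, and individuals tend to test designs that they like. Signals may be Gaussian, or bounded.

The prior and the clientele sizes are arbitrary, except that no state's prior may exceed a fixed multiple of the average, and clienteles must lie within a fixed factor of one another. Crazy types may be present or absent.

Theorem 1 answers the first question. Confounded learning occurs with chance at least $1-CS^{-\delta}$, and the information in the history is bounded uniformly in $S$. Theorem 2 answers the second. Rank the states by the extra adoptions that they would generate at the prior. Asymptotically, society discards the states below a random cutoff, and remains undecided among all the rest. We compute the law of the cutoff.

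The reason is a feedback. A state whose public probability rises generates more adoptions, because weaker evidence for it now suffices to adopt. Its prediction about the adoption rate therefore moves with its probability. In our markets, two states making the same prediction are updated alike, and go on making almost the same prediction. So no state can overtake another. Learning would require the true state to pull ahead of its rivals, and it cannot.

This logic is only approximate, and small errors could add up over an infinite horizon. Our technical contribution is to show that they do not (Theorem 3). We attach three nonnegative martingales to each pair of states. The arithmetic-geometric mean inequality, which SS used near one fixed point, then yields a contraction that holds across all diffuse beliefs.

Section 2 sets out the model, and section 3 the example. Section 4 states the long-run results. Section 5 gives the stability theorem and applies it. Section 6 discusses scope and related work. The longer proofs are in the appendices.

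## 2. THE FRAMEWORK

### 2.1 The Model

**States and Actions.** The state $\theta\in\{1,\dots,S\}$ has common prior $\mu(0)$. Individuals $n=1,2,\dots$ each *adopt* or *decline*, after seeing all earlier actions in order.

**Types.** Types are private, i.i.d., and independent of $\theta$. Crazy types always adopt (chance $\kappa_1\ge0$) or always decline (chance $\kappa_0\ge0$). The remaining fraction $\kappa$ is rational. A rational type has benefits $u^1,\dots,u^S$, a cost $c$, and a *tested state* $j$. Declining pays $0$ and adopting pays $u^\theta-c$. She declines when indifferent.

**Private Signals.** A rational individual sees a test of the hypothesis $\theta=j$. The result has one law when $\theta=j$, and a second, mutually absolutely continuous law in all other states. Results are conditionally independent across individuals. Let $L\in(0,\infty)$ be the likelihood ratio in favor of $\theta=j$. With two states, every signal is of this kind.

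Fix $K\ge2$, $\alpha>0$, and $\varepsilon\in(0,1/4]$, and write $\eta=S^{-\varepsilon}$.

**Niche Markets.** There are finitely many rational types $t$, with shares $\lambda_t$, tested states $j(t)$, and cost $c=1$. Benefits satisfy
$$|u_t^s|\le K,\qquad \sum_s|u_t^s|\le S^{1-\varepsilon}.$$
When $\theta=j(t)$, the ratio $1/L$ has a density $h_t$. On $(0,1/K]$ it equals $y^{\alpha-1}f_t(y)$, where $f_t$ is $C^2$ on $[0,1/K]$, with $1/K\le f_t\le K$ and $|f_t'|,|f_t''|\le K$. In particular, $L$ is unbounded. The *pull* of state $s$ is
$$a_s=\sum_{t:\,j(t)=s}\lambda_t\,f_t(0)\,(u_t^s-1)_+^{\alpha}.$$

The tested state may be independent of tastes. In that case we have the multi-state model of SS, with a common unbounded signal. The restrictions on payoffs and shares, here and in (1) below, hold on a set with nonempty interior.

**Mass Markets.** Here $\alpha=1$. A rational individual tests state $s$ with chance $\nu_s$. Given $j=s$, her benefits, cost, and test result are mutually independent. The benefits may have any laws on $[-K,K]$ with
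$$E[u^s\mid j=s]\ge1/K,\qquad |E[u^r\mid j=s]|\le\eta\quad(r\ne s).$$
The cost has a fixed $C^3$ distribution function $\Psi$, with a positive density and finite mean. When its hypothesis is false, the test of $s$ has a likelihood ratio $L_s$ with $\operatorname{Var}L_s\ge1/K$ and $EL_s^4\le K$. The pull of state $s$ is
$$a_s=\nu_s\,\operatorname{Var}(L_s)\,E[u^s\mid j=s].$$

**Standing Assumption.** In either market, for all states $s,r$,
$$\kappa\ge1/K,\qquad \mu_s(0)\le K/S,\qquad 0<a_s\le Ka_r. \tag{1}$$
The letter $C$ denotes constants that depend only on $K,\alpha,\varepsilon,\Psi$.

### 2.2 The Individual Decision Problem

Let $\mu$ be the *public belief*, the posterior given the action history. An individual adopts iff her cost is below her expected benefit,
$$P=\frac{L\mu_ju^j+\sum_{r\ne j}\mu_ru^r}{1+(L-1)\mu_j}. \tag{2}$$
Let $\psi_s(\mu)$ be the chance of adoption in state $s$. Let $\psi_0(\mu)$ be that chance if every test result were drawn as under a false hypothesis. Only those who test $s$ contribute to $\psi_s-\psi_0$.

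We shall see that $\psi_s-\psi_0$ is nearly proportional to $a_s\mu_s^\alpha$ at diffuse beliefs. So define the *balancing belief* $w$ and the *index* $\rho$ by
$$w_s=\frac{a_s^{-1/\alpha}}{\sum_r a_r^{-1/\alpha}},\qquad \rho_s=\frac{\mu_s}{w_s}.$$
Write $\|\cdot\|$ for the maximum norm, and $\bar\rho=\|\rho(0)\|$. By (1), we have $K^{-1/\alpha}\le Sw_s\le K^{1/\alpha}$ and $1\le\bar\rho\le K^{1+1/\alpha}$.

### 2.3 Learning Dynamics

Let $\mu(n)$ be the public belief after $n$ actions, and $\pi=\sum_s\mu_s\psi_s$. An adoption multiplies $\mu_s$ by $\psi_s/\pi$, and a refusal multiplies it by $(1-\psi_s)/(1-\pi)$. All expectations are under the prior, unless stated otherwise. The next fact is standard, and holds for each action in any finite menu.

**Lemma 1** *The process $\langle\mu(n)\rangle$ is a martingale, and converges almost surely to the posterior $\mu(\infty)$ given the whole history. Along the way, $\mu_s(\psi_s-\pi)\to0$ almost surely for every $s$.*

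*Proof:* A bounded martingale converges, and its conditional variances are almost surely summable. The conditional variance of the next $\mu_s$ is at least $\mu_s^2(\psi_s-\pi)^2$. ◇

Learning is *complete* if $\mu_\theta(\infty)=1$. A *confounding outcome* is a belief with at least two states in its support, all with the same $\psi_s$, at which some actions still depend on test results. *Confounded learning* is convergence to such a belief.

## 3. AN EXAMPLE

A share $\lambda_s>0$ of drivers is bound for city $s$. Taking the ramp costs $1$, and yields $2$ if it leads to the driver's city and $0$ otherwise. Her signal $\xi\in(0,1)$ has density $2\xi$ in the first case and $2(1-\xi)$ in the second, as in SS. There are no crazy types. She takes the ramp iff $\xi>1-\mu_s$, so that
$$\psi_s(\mu)=\sum_r\lambda_r\mu_r^2+2\lambda_s\mu_s(1-\mu_s). \tag{3}$$

**A. Three Benchmarks.** First, let $S=2$ and $\lambda_1\ne\lambda_2$. Then $\psi_1-\psi_2=2\mu_1\mu_2(\lambda_1-\lambda_2)$ vanishes only at certainty. By Lemma 1, learning is complete.

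Second, take any $S$, a uniform prior, and distinct shares. If drivers ignored the history, the frequencies $\psi_s(\mu(0))$ would be distinct. An observer would learn the state.

Third, take any $S$, and split the ramp into a car lane and a truck lane. Let the fraction $q_s\in(0,1)$ of trucks differ across destinations, however slightly. By Lemma 1, both $q_s\lambda_s\mu_s(1-\mu_s)$ and $(1-q_s)\lambda_s\mu_s(1-\mu_s)$ are constant on the support of $\mu(\infty)$. Two states in the support would then have the same $q_s$. So learning is complete.

The failure below is therefore not caused by a shortage of private information.

**B. Many Cities.** Take a single lane, a uniform prior, and $\lambda_s\propto1+s/S$. This is a niche market with $\alpha=1$ and $a_s=2\lambda_s$. Hence $w_s\propto1/\lambda_s$, and $\rho_s(0)$ is asymptotically $(1+s/S)\ln2$.

Theorem 1 bounds the information in the history by $\log_2(2\ln2)+o(1)$ bits, or about $0.47$ bits. By Theorem 2, with chance about $\ln 2\approx0.69$ the limit belief is close to $w$, and essentially no city is ruled out. Otherwise the drivers discard some of the less popular destinations, and remain undecided among the others.

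**C. A Heuristic.** Replace $\mu_s(1-\mu_s)$ by $\mu_s$ in (3). Each action then moves every index by the same increasing map. So the ranking of the indices never changes, and the top index is a martingale. By Lemma 1, the limit indices take only two values, one of them zero. The limit belief is thus $w$ conditioned on an upper set of the initial ranking. Only one mixture of such beliefs averages back to the prior, and this fixes the limit law. The rest of the paper proves that the neglected terms do not upset this picture.

## 4. LONG RUN LEARNING

### 4.1 Confounded Learning Becomes Certain

**Theorem 1** *There are $C,\delta>0$, depending only on $K,\alpha,\varepsilon,\Psi$, such that every niche or mass market obeying (1) has these properties.*

*(a) For $1\le M\le S^\delta$, the chance that any state ever has public probability above $M/S$ is at most $C/M$.*

*(b) With chance at least $1-CS^{-\delta}$, beliefs converge to a confounding outcome whose support has at least $S^{1-\delta}$ states. In particular, learning is complete with chance at most $CS^{-\delta}$.*

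*(c) The mutual information between the state and the infinite history is at most $\log\bar\rho+CS^{-\delta}$.*

Complete learning would deliver the entropy of the prior, which is at least $\log(S/K)$. Also, part (a) covers all dates, so society is not even temporarily well informed. This has a direct cost.

**Corollary** *In a niche market, outside an event of chance $CS^{-\delta}$, no rational individual ever adopts with conditional chance above $CS^{-\alpha/2}$, even in states where she would gain. In a mass market, seeing the history raises any individual's ex ante payoff by at most $CS^{-\delta}$.*

By contrast, knowing the state in a mass market is worth an amount bounded away from zero for large $S$, if the variances of benefits are. This is because $u\mapsto E(u-c)_+$ is strongly convex on $[-K,K]$.

### 4.2 The Law of the Limit Belief

Consider an observer who sees no actions, but only the number
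$$Y=U\rho_\theta(0),$$
where $U$ is uniform on $(0,1)$ and independent of $\theta$. The pair $(\theta,Y)$ has density $w_s\mathbf 1\{0<y\le\rho_s(0)\}$. Her posterior $\mu^Y$ is therefore $w$ conditioned on $\{s:\rho_s(0)\ge Y\}$.

**Theorem 2** *In every niche or mass market obeying (1), the random beliefs $\mu(\infty)$ and $\mu^Y$ can be coupled so that*
$$E\sum_s|\mu_s(\infty)-\mu^Y_s|\le CS^{-\delta}.$$

Thus the infinite history is asymptotically worth one draw of $Y$. Tastes and signals matter for this limit only through $\alpha$ and the pulls. Crazy types do not matter at all.

## 5. GLOBAL STABILITY

### 5.1 Nearly Proportional Learning Models

The argument uses only the action probabilities, so we state it for any Bayesian learning model with two outcomes per period and chances $\psi_s(\mu)$.

Let $w$ be a probability vector with $1/K\le Sw_s\le K$ and $\mu_s(0)\le Kw_s$, and put $\rho_s=\mu_s/w_s$. Let $\Omega$ be the convex set of beliefs with $\|\rho\|\le S^{\varepsilon/2}$. Call the model *nearly proportional* if there are numbers $0<b\le K/S$ and $\pi_0\ge0$, and a nonnegative matrix $\Gamma$ with row sums at most $K\eta$, such that the following hold on $\Omega$.

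- **(P1)** $\psi_s=\psi_0+b\,x_s^\alpha$, where $x_s=\rho_sB_s(\rho)$ and $|B_s-1|\le K\eta\|\rho\|$.
- **(P2)** Each $B_s$ is $C^2$, with $|\nabla B_s\cdot v|\le K(\Gamma|v|)_s$ and $|\nabla^2B_s(v,v)|\le K\|v\|(\Gamma|v|)_s$. Here $|v|$ is taken coordinatewise.
- **(P3)** $\pi_0\le\psi_0\le K(\pi_0+b\bar x)$ and $\pi\le1-1/K$, where $\bar x=\sum_r\mu_rx_r^\alpha$.

**Lemma 2** *For large $S$, niche and mass markets obeying (1) are nearly proportional, with $w$ the balancing belief and $K$ replaced by a larger constant.*

The proof is in Appendix A. Now put $R=S^{2\delta}$. Let $\tau$ be the first date with $\|\rho(n)\|>R$, and let $\rho^*=\lim_n\rho(n\wedge\tau)$.

**Theorem 3** *There is $\delta_0=\delta_0(K,\alpha,\varepsilon)>0$ with the following property. For each $\delta\in(0,\delta_0]$ and all $S\ge S_0(K,\alpha,\varepsilon,\delta)$, every nearly proportional model satisfies:*

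*(a) $E\|\rho^*\|\le\bar\rho+S^{-\varepsilon/4}$;*

*(b) $E(\rho_r^*-\rho_s^*)_+\le S^{-\varepsilon/4}$ whenever $\rho_s(0)\ge\rho_r(0)$.*

So the top index is almost a martingale, and the ranking is almost preserved, over the entire horizon.

Here is the idea of the proof, which is in Appendix B. For any two states, $\rho_s$ and $\rho_r$ are nonnegative martingales, and the gap $|x_s-x_r|$ is almost one. These three cannot all stand still. If neither state is gaining or losing weight, then both predict the average adoption rate, and the gap is multiplied by a nondegenerate random factor. A suitable geometric mean of the three therefore shrinks at a uniform rate. The errors turn out to be a small multiple of the remaining disagreement between states, so they shrink too.

### 5.2 Application to the Two Markets

Fix a small $\delta\le 1/2$. We may assume that $S$ is large, as the remaining cases hold by raising $C$.

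*Proof of Theorem 1(a):* The process $\|\rho(n\wedge\tau)\|$ is a bounded submartingale. Doob's inequality and Theorem 3(a) give
$$\Pr\big(\sup_n\|\rho(n)\|\ge y\big)\le(\bar\rho+1)/y\qquad(0<y\le R). \tag{4}$$
Now use $w_s\le K^{1/\alpha}/S$. ◇

*Proof of (b):* By (4), $\Pr(\tau<\infty)\le C/R$. On $\{\tau=\infty\}$, beliefs stay in $\Omega$, where $\psi_s-\pi=b(x_s^\alpha-\bar x)$ is continuous. By Lemma 1,
$$x_s^\alpha=\bar x\quad\text{for every $s$ in the support of }\mu(\infty). \tag{5}$$
For these states $\psi_s>\psi_0$, so tests still affect actions. Part (a) with $M=S^\delta$ bounds the size of the support. ◇

*Proof of (c):* The mutual information equals
$$E\sum_s\mu_s(\infty)\log\rho_s(\infty)-\sum_s\mu_s(0)\log\rho_s(0).$$
The second sum is a relative entropy, hence nonnegative. Since $1\le\|\rho\|\le CS$ always, the first term is at most
$$E\log\|\rho^*\|+\Pr(\tau<\infty)\log(CS).$$
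Apply Jensen's inequality, Theorem 3(a), and (4). ◇

Appendix C derives Theorem 2 and the Corollary.

## 6. CONCLUSION AND RELATED WORK

### 6.1 Scope

Three features drive the results. The action is binary; the two-lane ramp shows that a third action can restore complete learning, in line with the equation count in SS. Differentiation is horizontal; we do not cover mass markets with large common differences in quality. Finally, each signal tests one state. Signals that bear on many states at once can add terms to $\psi_s-\psi_0$ that do not vanish with $\mu_s$, and our proof does not handle these. The exponent $\delta$ is small, and we make no claim that it is sharp.

### 6.2 Links to the Literature

The closest work is SS. Their stability theorems, which extend one of Ellison and Fudenberg (1995), give convergence with positive chance near a given fixed point. Their multi-state version needs distinct eigenvalues and gives no control as $S$ grows. With two states, they also use monotone updating to trap beliefs between fixed points; Smith, Sørensen, and Tian (2021) study that monotonicity further. We instead use monotonicity *across states*, and need it only approximately. We know of no earlier result that finds the law of the confounded limit from general diffuse priors with many states.

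Goeree, Palfrey, and Rogers (2006) obtain complete learning when payoffs add a common value to a widely dispersed private one. Our mass market also has dispersed private costs, but the state affects different people differently. Danenberg and Wolitzky (2026) find other forms of confounding when outcomes are observed in place of actions.

In single-agent experimentation, confounding beliefs go back to McLennan (1984); see also Harrison, Keskin, and Zeevi (2012). Kaji, Kandori, and Yamamoto (2026) show that incorrect beliefs can persist with chance near one, for Gaussian priors that start near an incorrect equilibrium. Our priors need not be near a fixed point. Finally, $Y$ is the auxiliary variable of slice sampling (Neal, 2003), and the mixture behind it is the classical layer-cake decomposition.

## APPENDICES

## A. THE TWO MARKETS ARE NEARLY PROPORTIONAL

We prove Lemma 2. The bounds on $w$ and the prior follow from (1). The number $a_sw_s^\alpha$ does not depend on $s$. It is at most $C/S$, because $\sum_sa_s\le C$ and the pulls are comparable. On $\Omega$, every $\mu_s$ is at most $CS^{\varepsilon/2-1}$.

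**Niche Markets.** Consider a type $t$ with $j(t)=s$, and put
$$c_t=1-\mu_s-\sum_{r\ne s}\mu_ru_t^r,\qquad k_t=\mu_s(u_t^s-1)_+/c_t.$$
On $\Omega$ we have $\sum_r\mu_r|u_t^r|\le C\eta\|\rho\|=o(1)$. So $c_t\in[1/2,3/2]$ and $k_t\le2K\mu_s\le1/K$. By (2), she adopts iff $1/L<k_t$. This has chance $\int_0^{k_t}h_t(y)\,dy$ in state $s$, and $\int_0^{k_t}yh_t(y)\,dy$ in every other state. The difference is $\alpha^{-1}f_t(0)k_t^\alpha G_t(k_t)$, where
$$G_t(k)=\frac{\alpha}{f_t(0)}\int_0^1y^{\alpha-1}(1-ky)f_t(ky)\,dy.$$
This function has $G_t(0)=1$ and two bounded derivatives.

Let $\omega_t=\lambda_tf_t(0)(u_t^s-1)_+^\alpha/a_s$. These weights sum to one over the types that test $s$. Then $\psi_s=\psi_0+b(\rho_sB_s)^\alpha$, with
$$b=\frac\kappa\alpha a_sw_s^\alpha,\qquad B_s^\alpha=\sum_{t:\,j(t)=s}\omega_t\,c_t^{-\alpha}G_t(k_t).$$
Each factor $c_t^{-\alpha}G_t(k_t)$ is a function of the two linear forms $\mu_s$ and $\sum_{r\ne s}\mu_ru_t^r$. It equals one when both vanish, and has two bounded derivatives. If $\omega_t>0$ then $u_t^s>1$, so a change $v$ in $\rho$ moves each form by at most $\sum_rw_r|u_t^r||v_r|\le C\eta\|v\|$. The chain rule gives (P1) and (P2) with
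$$\Gamma_{sr}=w_r\sum_{t:\,j(t)=s}\omega_t|u_t^r|.$$
Its row sums are at most $C\eta$.

For (P3), take $\pi_0=\kappa_1$. We have
$$\int_0^{k_t}yh_t(y)\,dy\le2k_t\int_0^{k_t}(1-y)h_t(y)\,dy.$$
Summing over types gives $0\le\psi_0-\kappa_1\le C\sum_s\mu_s(\psi_s-\psi_0)=Cb\bar x$. Rational types adopt with chance $o(1)$, so $1-\pi\ge\kappa/2$.

**Mass Markets.** Condition on $j=s$, and draw $L$ as under a false hypothesis. For $m\in[0,1/2]$ and $|e|\le K$, let
$$P(m,e)=\frac{Lmu^s+e}{1+(L-1)m},\qquad H_s(m,e)=E\big[(L-1)\Psi(P(m,e))\big].$$
By (2), $\psi_s-\psi_0=\kappa\nu_sE H_s(\mu_s,e)$, where now $e=\sum_{r\ne s}\mu_ru^r$ is random.

We have $|P|\le3K$, and the derivatives of $P$ of order $i\le3$ are bounded by $C(1+L)^i$. As $EL^4\le K$, the function $H_s$ has three bounded derivatives. Since $EL=1$, we have $H_s(0,e)=0$. So $H_s(m,e)=mG_s(m,e)$, where $G_s$ has two bounded derivatives and
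$$G_s(0,0)=\Psi'(0)\operatorname{Var}(L_s)\,Eu^s\ge1/C.$$
Thus $\psi_s=\psi_0+b\rho_sB_s$, with $b=\kappa\Psi'(0)a_sw_s$ and $B_s=EG_s(\mu_s,e)/G_s(0,0)$.

On $\Omega$, we have $\mu_r\le C\eta$ for all $r$. By independence,
$$E|e|\le K\Big(\sum_r\mu_r^2\Big)^{1/2}+\eta\le C\eta. \tag{6}$$
Hence $|B_s-1|\le C\eta$. For $r\ne s$, the benefit $u^r$ is independent of $e-\mu_ru^r$, so
$$\big|E[u^r\,\partial_eG_s(\mu_s,e)]\big|\le C(|Eu^r|+\mu_r)\le C\eta.$$
For second derivatives, independence gives
$$E\Big(\sum_{r\ne s}w_rv_ru^r\Big)^2\le K^2\sum_r(w_rv_r)^2+\eta^2\Big(\sum_rw_r|v_r|\Big)^2\le C\eta\|v\|\sum_rw_r|v_r|.$$
So (P2) holds with $\Gamma_{sr}=w_r(\eta+\mathbf 1\{r=s\})$.

Finally, the expected benefit (2) lies in $[-K,K]$. So $\psi_0$ and $\pi$ are bounded away from $0$ and $1$, and (P3) holds with $\pi_0=\kappa\Psi(-K)$. ◇

## B. GLOBAL STABILITY: PROOF OF THEOREM 3

**Conventions.** Write $X\lesssim X'$ for $X\le CR^CX'$, where $C$ depends only on $K,\alpha,\varepsilon$, and *not on $\delta$*. For small $\delta$, such a factor is dominated by any given positive power of $S$. We use this finitely many times, which determines $\delta_0$. We then take $S$ large, so that in particular $\log S\le R$.

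All processes are stopped at $\tau$. A prime denotes next period's value, and $E_n$ is expectation given the first $n$ actions.

**One Step.** On $\Omega$, (P1) gives $\rho_s/2\le x_s\le2\rho_s$. Jensen's inequality gives $\sum_sw_s\rho_s^{1+\alpha}\ge1$. So before $\tau$ we have $2^{-\alpha}\le\bar x\le(2R)^\alpha$. Put $Z_s=x_s^\alpha-\bar x$. Bayes' rule reads
$$\rho_s'=\rho_s(1+\zeta Z_s),\qquad \zeta=\begin{cases}b/\pi&\text{with chance }\pi,\\-b/(1-\pi)&\text{with chance }1-\pi.\end{cases} \tag{7}$$
From $\tau$ on, set $\zeta=0$. Let $\sigma^2=b^2/(\pi_0+b)$, so that $\sigma^2\le K/S$. Since $\pi=\psi_0+b\bar x$, condition (P3) implies that before $\tau$,
$$E_n\zeta=0,\qquad|\zeta|\le C,\qquad\sigma^2\lesssim E_n\zeta^2\le C\sigma^2. \tag{8}$$
The stopped process therefore has $\|\rho\|\lesssim1$. It stays in $\Omega$, and $|x_s-\rho_s|\lesssim\eta$ at all dates.

Let $d_s=\rho_s|Z_s|$ before $\tau$, and $d_s=0$ afterwards. By (7),
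$$x_s'=x_s(1+\zeta Z_s)+e_s,\qquad e_s=\rho_s'\,[B_s(\rho')-B_s(\rho)].$$
By (P2), $|e_s|\lesssim|\zeta|(\Gamma d)_s$. By Taylor's formula, $e_s$ differs from the mean-zero term $\rho_s\nabla B_s\cdot(\rho'-\rho)$ by $\lesssim\zeta^2(\Gamma d)_s$. Hence
$$|e_s|\lesssim|\zeta|(\Gamma d)_s,\qquad|E_ne_s|\lesssim\sigma^2(\Gamma d)_s,\qquad(\Gamma d)_s\lesssim\eta. \tag{9}$$

The gap $g_{sr}=x_s-x_r$ obeys
$$g_{sr}'=g_{sr}(1+\zeta\beta_{sr})+e_s-e_r,\qquad\beta_{sr}=\frac{x_s^{1+\alpha}-x_r^{1+\alpha}}{x_s-x_r}-\bar x, \tag{10}$$
where the quotient is a derivative if $x_s=x_r$.

**Lemma B.1** *Before $\tau$, we have $1+\zeta\beta_{sr}\ge0$ and $\max\{|Z_s|,|Z_r|,|\beta_{sr}|\}\ge1/C$.*

*Proof:* If $\zeta>0$, then $1+\zeta\beta_{sr}\ge1-b\bar x/\pi\ge0$. If $\zeta<0$, then $|\zeta\beta_{sr}|\lesssim1/S$.

For the second claim, suppose that $|Z_s|$ and $|Z_r|$ are both at most $\alpha\bar x/(2+2\alpha)$. By the mean value theorem, $\beta_{sr}=(1+\alpha)y^\alpha-\bar x$ for some $y$ between $x_s$ and $x_r$. So $\beta_{sr}\ge\alpha\bar x/2$. ◇

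**Blocks.** Fix an even integer $p\ge2/\varepsilon$. Divide time into blocks of length $N=\lceil R^{-C_0}\sigma^{-2}\rceil$, where $C_0$ is chosen in the next lemma. For a block $[n_0,n_1]$ with $n_0<\tau$, let $\|\cdot\|_q$ be the $L^q$ norm conditional on the history at $n_0$.

**Lemma B.2** *Suppose that $X'=X(1+\zeta\beta)+e$, where $\beta$ and $f\ge0$ are known at the current date, and*
$$|\beta|\le(1+\alpha)(2R)^\alpha,\qquad|e|\le|\zeta|f,\qquad|E_ne|\le\sigma^2f.$$
*There is $C_0$, independent of $\delta$, such that for $q\in\{2,4,p\}$ and all $n$ in the block,*
$$\|X(n)\|_q\le2|X(n_0)|+2\max_{n_0\le i<n_1}\|f(i)\|_q.$$

*Proof:* The increment of $X$ has conditional mean at most $\sigma^2f$ in absolute value. By (8), its $i$th absolute moment is $\lesssim\sigma^2(|X|+f)^i$ for $2\le i\le q$. The binomial theorem gives
$$E_nX'^q\le X^q+CR^C\sigma^2(X^q+f^q).$$
Take $C_0=C+1$. Since $\sigma^2\le K/S$, we have $N\sigma^2\le2R^{-C_0}$, and so $CR^C\sigma^2N\le1/2$. Now iterate. ◇

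Within a block, let $\tilde g_{sr}$ start at $g_{sr}(n_0)$ and follow (10) without the errors, using the actual $\zeta$ and $\beta_{sr}$. By Lemma B.1, it is a martingale that never changes sign. Put $\bar d_s=\max_{n_0\le n<n_1}\|d_s(n)\|_2$. Lemma B.2, (9), and Minkowski's inequality give, throughout the block,
$$\|g_{sr}-\tilde g_{sr}\|_2\lesssim(\Gamma\bar d)_s+(\Gamma\bar d)_r,\qquad\|g_{sr}-\tilde g_{sr}\|_p\lesssim\eta. \tag{11}$$

**Errors Are Small Relative to Disagreement.** Define the row vector $m=\sum_{i\ge0}\eta^{-i/2}w\Gamma^i$. The row sums of $\Gamma$ are at most $K\eta$, so
$$m\ge w,\qquad\sum_sm_s\le2,\qquad m\Gamma\le\eta^{1/2}m. \tag{12}$$
Measure disagreement by
$$D=\sum_{s,r}m_sm_r\phi_{sr},\qquad\phi_{sr}=\min\{\rho_s,\rho_r\}\,|g_{sr}|.$$

**Lemma B.3** *In each block,*
$$\sum_sm_s\bar d_s\lesssim D(n_0),\qquad\sum_{s,r}m_sm_r\|g_{sr}(n_1)-\tilde g_{sr}(n_1)\|_2\lesssim\eta^{1/2}D(n_0).$$

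*Proof:* We have $d_s\le\sum_rw_r\rho_s\rho_r|x_s^\alpha-x_r^\alpha|$. Also
$$\max\{\rho_s,\rho_r\}\,|x_s^\alpha-x_r^\alpha|\le2|x_s^{1+\alpha}-x_r^{1+\alpha}|\lesssim|g_{sr}|.$$
Hence $d_s\lesssim\sum_rm_r\phi_{sr}$.

Let $i\in\{s,r\}$ have the smaller index at $n_0$. Throughout the block, $\phi_{sr}\le\rho_i|\tilde g_{sr}|+\rho_i|g_{sr}-\tilde g_{sr}|$. By Lemma B.2,
$$\|\rho_i\tilde g_{sr}\|_2\le\|\rho_i\|_4\|\tilde g_{sr}\|_4\le4\phi_{sr}(n_0).$$
Combining these bounds with (11) and (12),
$$\sum_sm_s\bar d_s\lesssim D(n_0)+\eta^{1/2}\sum_sm_s\bar d_s.$$
For small $\delta$, the last term is absorbed on the left. This is the first claim. The second then follows from (11) and (12). ◇

**The Contraction.** Let $\gamma=1-\varepsilon/16$ and $\gamma_0=(1-\gamma)/3$. Define
$$\Phi(y_1,y_2,y_3)=(y_1y_2y_3)^{\gamma_0}\min\{y_1,y_2,y_3\}^{\gamma-\gamma_0},\qquad V=\sum_{s,r}m_sm_r\Phi(\rho_s,\rho_r,|g_{sr}|).$$
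We need two elementary facts.

First, $\Phi$ is increasing and concave in $y_3$, vanishes at $y_3=0$, and is at most $(y_1y_2)^{\gamma_0}y_3^\gamma$. By subadditivity,
$$\Phi(\rho_s,\rho_r,|g_{sr}|)\le\Phi(\rho_s,\rho_r,|\tilde g_{sr}|)+CR^C|g_{sr}-\tilde g_{sr}|^\gamma. \tag{13}$$

Second, suppose that $\rho_r\le\rho_s$. Then $|g_{sr}|\le2\rho_s$, so $\phi_{sr}\le2\rho_s\min\{\rho_r,|g_{sr}|\}$. Write $\phi_{sr}^\gamma=\phi_{sr}^{\gamma_0}\phi_{sr}^{\gamma-\gamma_0}$, and apply this bound to the second factor. Since $\gamma\ge2\gamma_0$ and $\rho_s\lesssim1$, we get $\phi_{sr}^\gamma\lesssim\Phi(\rho_s,\rho_r,|g_{sr}|)$. As $m_s\ge1/(KS)$,
$$D^\gamma\le\sum_{s,r}(m_sm_r)^\gamma\phi_{sr}^\gamma\lesssim S^{2(1-\gamma)}V. \tag{14}$$

**Lemma B.4** *There is $\chi=R^{-C_1}$, with $C_1$ independent of $\delta$, such that in each block*
$$E_{n_0}\big[V(n_1)\mathbf 1\{\tau>n_1\}\big]\le(1-\chi)V(n_0).$$

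*Proof:* The function $\Phi$ is the minimum of three monomials $y_1^{\gamma_1}y_2^{\gamma_2}y_3^{\gamma_3}$. In each, every exponent is at least $\gamma_0$, and the exponents sum to $1-\gamma_0$. For a given pair of states, fix the monomial that attains the minimum at $n_0$, and evaluate it along $(\rho_s,\rho_r,|\tilde g_{sr}|)$.

In one step before $\tau$, these three processes are multiplied by factors $q_1,q_2,q_3\ge0$. Each has conditional mean one and is $\lesssim1$. By Lemma B.1, one factor, identifiable at the current date, differs from one by at least $|\zeta|/C$. Say it is $q_1$. The arithmetic-geometric mean inequality gives
$$q_1^{\gamma_1}q_2^{\gamma_2}q_3^{\gamma_3}\le2\gamma_0\sqrt{q_1}+(\gamma_1-\gamma_0)q_1+\gamma_2q_2+\gamma_3q_3.$$
The right side has conditional mean $1-\gamma_0E_n(\sqrt{q_1}-1)^2$. By (8), $\sigma^2\lesssim E_n(\sqrt{q_1}-1)^2$. Since $N\sigma^2\ge R^{-C_0}$, iteration over the block yields, for a suitable $C_1$,
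$$E_{n_0}\big[\Phi(\rho_s,\rho_r,|\tilde g_{sr}|)(n_1)\,\mathbf 1\{\tau>n_1\}\big]\le(1-2\chi)\,\Phi(\rho_s,\rho_r,|g_{sr}|)(n_0).$$

It remains to add the errors in (13). By Jensen's inequality, Lemma B.3, and (14), their weighted expected sum is
$$\lesssim\big(\eta^{1/2}D(n_0)\big)^\gamma\lesssim\eta^{\gamma/2}S^{2(1-\gamma)}V(n_0)\le S^{-\varepsilon/4}V(n_0).$$
For small $\delta$, this is at most $\chi V(n_0)$. ◇

**Late Blocks.** By (7), (8), and the orthogonality of martingale increments, $\|\rho_s(n_1)-\rho_s(n_0)\|_2\le C\bar d_s$. Use $m_s\ge1/(KS)$, Lemma B.3, $D\lesssim1$, and (14) in turn:
$$E_{n_0}\|\rho(n_1)-\rho(n_0)\|\lesssim S\,D(n_0)\lesssim S\,D(n_0)^\gamma\lesssim S^2V(n_0).$$
By Lemma B.4, $E[V(kN)\mathbf 1\{\tau>kN\}]\lesssim(1-\chi)^k$. Let $k_0=\lceil4\chi^{-1}\log S\rceil$, and note that $k_0\lesssim1$. Summing over the blocks $k\ge k_0$ gives
$$E\|\rho^*-\rho(k_0N)\|\lesssim S^{-2}. \tag{15}$$

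**Early Blocks.** For part (a), let $s$ maximize $x_s(n_0)$. Then $\tilde g_{sr}\ge0$ for every $r$, so at date $n_1$,
$$\max_rx_r\le x_s+\max_r|g_{sr}-\tilde g_{sr}|.$$
By (11), the last term has conditional mean $\lesssim S^{1/p}\eta\le S^{-\varepsilon/2}$. Recall that $\rho_s$ is a martingale and $\|x-\rho\|\lesssim\eta$. Hence $E\|\rho\|$ rises by $\lesssim S^{-\varepsilon/2}$ per block. Add the first $k_0$ blocks and (15). The total rise is $\lesssim S^{-\varepsilon/2}$, which is at most $S^{-\varepsilon/4}$ for small $\delta$.

For part (b), note that $(\tilde g_{rs})_+$ is a martingale within each block, because $\tilde g_{rs}$ keeps its sign. By (11), $E(g_{rs})_+$ rises by $\lesssim\eta$ per block. It starts at $\lesssim\eta$ when $\rho_s(0)\ge\rho_r(0)$. Add the first $k_0$ blocks, pass from $x$ to $\rho$, and use (15). The total is $\lesssim\eta$, and so at most $S^{-\varepsilon/4}$. ◇

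## C. OMITTED PROOFS

**The Limit Law: Proof of Theorem 2.** Label the states so that $\rho_1(0)\ge\dots\ge\rho_S(0)$, and set $\rho_{S+1}(0)=0$. Let $W_i=w_1+\dots+w_i$, with $W_0=0$. Let $w^i$ be $w$ conditioned on $[i]=\{1,\dots,i\}$. Then $\mu^Y=w^{J^*}$, where
$$\Pr(J^*=i)=W_i\,[\rho_i(0)-\rho_{i+1}(0)].$$
Hence $Ew^{J^*}=\mu(0)$ and $\Pr(W_{J^*}\le y)\le\bar\rho y$. Write $|\cdot|_1$ for the sum of absolute coordinates.

*Step 1: The support is nearly an upper set.* On $\{\tau=\infty\}$, let $A$ be the support of $\mu(\infty)$. By (5) and (P1),
$$|\mu(\infty)-w(\cdot\mid A)|_1\lesssim\eta,$$
and $\rho_s^*\ge1/4$ on $A$. Also $w(A)\ge1/R$. Put
$$Q=\sum_{s<r}w_sw_r\mathbf 1\{s\notin A,\ r\in A\}.$$
Theorem 3(b) gives $E[Q\mathbf 1\{\tau=\infty\}]\le4S^{-\varepsilon/4}$.

Let $J$ be the least $i$ with $W_i\ge w(A)$. Then $w([J]\setminus A)$ exceeds $w(A\setminus[J])$ by an amount in $[0,C/S]$. Their product is at most $Q$. So the symmetric difference of $A$ and $[J]$ has weight at most $2\sqrt Q+C/S$. It follows that
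$$|w(\cdot\mid A)-w^J|_1\le2R\,(2\sqrt Q+C/S).$$
On $\{\tau<\infty\}$, set $J=S$. Using (4), for small $\delta$ we obtain
$$E|\mu(\infty)-w^J|_1\le CR^CS^{-\varepsilon/8}+2\Pr(\tau<\infty)\le C/R. \tag{16}$$

*Step 2: The martingale property fixes the cutoff.* Since $E\mu(\infty)=\mu(0)$, (16) gives $|Ew^J-Ew^{J^*}|_1\le C/R$. Take any 1-Lipschitz $f$ on $[0,1]$ with $f(0)=0$, and define
$$F_s=\frac{W_sf(W_s)-W_{s-1}f(W_{s-1})}{w_s}.$$
Then $|F_s|\le2$, and $\sum_sF_sw_s^i=f(W_i)$. Therefore $|Ef(W_J)-Ef(W_{J^*})|\le C/R$.

By Kantorovich-Rubinstein duality, $J$ and $J^*$ can be coupled with $E|W_J-W_{J^*}|\le C/R$. Now $|w^J-w^{J^*}|_1\le2|W_J-W_{J^*}|/W_{J^*}$. Splitting according to whether $W_{J^*}\le R^{-1/2}$ gives
$$E|w^J-w^{J^*}|_1\le CR^{-1/2}=CS^{-\delta}.$$
With (16), this proves the theorem. ◇

**Welfare: Proof of the Corollary.** By Theorem 1(a) and (4), outside an event of chance $CS^{-\delta}$, all public beliefs lie in $\Omega$ and have $\max_s\mu_s\le S^{\delta-1}\le S^{-1/2}$.

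At such beliefs in a niche market, type $t$ adopts with chance at most $\int_0^{k_t}h_t\le Ck_t^\alpha\le CS^{-\alpha/2}$ in every state.

In a mass market, the expected payoff is $E(P-c)_+$, which is within $E|P|$ of $E(-c)_+$. At such beliefs, (2) bounds $|P|$ by $K$ times the private posterior on state $j$, plus $2|e|$. That posterior has mean $\mu_j$. So (6) gives $E|P|\le C\eta$. At all other beliefs, $|P|\le K$. Payoffs with and without the history are thus both within $CS^{-\delta}$ of $E(-c)_+$. ◇

## References

Arieli, I., and M. Mueller-Frank (2021): "A General Analysis of Sequential Social Learning," *Mathematics of Operations Research*, 46, 1235–1249.

Banerjee, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

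Chen, X. (2026): "Herding with Multiple States," arXiv:2611.13632.

Danenberg, T., and A. Wolitzky (2026): "Sequential Social Learning from Outcomes," MIT Working Paper.

Ellison, G., and D. Fudenberg (1995): "Word-of-Mouth Communication and Social Learning," *Quarterly Journal of Economics*, 110, 93–125.

Goeree, J. K., T. R. Palfrey, and B. W. Rogers (2006): "Social Learning with Private and Common Values," *Economic Theory*, 28, 245–264.

Harrison, J. M., N. B. Keskin, and A. Zeevi (2012): "Bayesian Dynamic Pricing Policies: Learning and Earning Under a Binary Prior Distribution," *Management Science*, 58, 570–586.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models," Parts I and II, arXiv:2611.39026 and arXiv:2611.39027.

Kartik, N., S. Lee, T. Liu, and D. Rappoport (2024): "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, 92, 1033–1062.

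McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 331–347.

Neal, R. M. (2003): "Slice Sampling," *Annals of Statistics*, 31, 705–767.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

Smith, L., P. Sørensen, and J. Tian (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.

Wang, X. (2021): "Fragility of Confounded Learning," arXiv:2106.07712.
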